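# A SHARP HORIZON FOR OUTCOME-FREE PROPENSITY SCORE WEIGHTS, ATTAINED BY SUBCLASSIFICATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Subclassification yields propensity score weights that use only ranks and never look at the outcome. We determine how far such outcome-free weighting can be carried when treatment varies over time. Suppose that $N$ subjects are followed over $T$ decision times. At each time, the probability of deviating from a treatment regime is an unknown monotone function of an unknown linear combination of $d\ge3$ covariates. The link and the coefficients may change arbitrarily with time. Apart from positivity and a bounded outcome, nothing else is assumed. We show that outcome-free weighting has a sharp horizon, $T=N^{1/(d-1)}$. Below it, a sequential subclassification scheme is uniformly root-$N$ consistent. Above it, every outcome-free weighting scheme loses a power of $N$, even when the covariates are uniform on a cube and constant in time. The loss comes from the restriction to outcome-free weights: we construct an augmented estimator that is uniformly root-$N$ consistent for every $T$. Thus the requirement that weights be fixed before outcomes are seen costs nothing in rate for short studies, and has a polynomial cost for long ones.

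## 1 Introduction

Inverse probability weighting is the standard way to adjust for time-varying confounding. In a marginal structural model (Robins et al., 2000), or in the analysis of a study with dropout, each subject is weighted by a product of reciprocal propensity scores, one for each decision time. Such weights are fragile even at a single time (Kang and Schafer, 2007), and a longitudinal study needs a model for every factor in the product.

For a single treatment decision, Wang et al. (2016) proposed a remedy based on the subclassification of Rosenbaum and Rubin (1984). A fitted model ranks the subjects, and the weights are computed from treatment frequencies in many small subclasses. The outcomes play no part, in keeping with the principle that design should precede analysis (Rubin, 2007). They proved root-$N$ consistency under a correct parametric propensity score model, with no model for the outcome, and suggested marginal structural models as a further application. Their proposal raises a general question. If only the *ranking* of the propensity scores is modeled, can weights chosen without the outcomes be root-$N$ consistent for every outcome, and over how many decision times?

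In this paper, we answer this question when the ranking at each time is given by an unknown linear index in $d$ covariates. First, suitably formed subclasses are uniformly root-$N$ consistent until $T$ is within a logarithmic factor of $N^{1/(d-1)}$. No smoothness of any kind is required, and misspecification enters the error bound additively. Second, no outcome-free weights are uniformly root-$N$ consistent once $T$ is a larger power of $N$. This covers model-based, calibrated and covariate balancing weights, including negative and randomized ones. Third, an estimator that uses the outcomes in forming its weights is root-$N$ consistent at every horizon. This holds even if $T\gg N$, when at most decision times nobody deviates and the propensity scores cannot be learned in any useful sense. To our knowledge, neither the threshold nor the separation has appeared before.

Section 2 describes the model. Section 3 introduces the weights, states the results and compares them with earlier work. Section 4 lists what remains open. All proofs are in the Supplementary Material.

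## 2 Background

### 2.1 Time-varying propensity scores

Fix a static or dynamic treatment regime. Let $R_t$ indicate that a subject has followed it through time $t$, so that $1=R_0\ge R_1\ge\cdots\ge R_T$. Let $H_t$ be the whole history recorded before the decision at time $t$, and put
$$q_t=q_t(H_t)=pr(R_t=0\mid R_{t-1}=1,H_t).$$
Thus $1-q_t$ is the propensity score at time $t$. An outcome $Y\in[-1,1]$ is observed when $R_T=1$. We have $N$ independent and identically distributed subjects.

Define $b_{T+1}=Y$, $b_t=E(b_{t+1}\mid H_t,R_t=1)$ and $\omega_t=\prod_{s\le t}(1-q_s)^{-1}$. The target is
$$\psi=E(b_1)=E(R_T\,\omega_T\,Y).$$
Under consistency and sequential ignorability, $\psi$ is the mean potential outcome under the regime. Average treatment effects are differences of such means.

**Assumption 1.** *Positivity:* $q_t/(1-q_t)\le\lambda_t$, for given constants $\lambda_t>0$ with $\sum_t\lambda_t\le L$.

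**Assumption 2.** *Rank model:* $q_t=g_t(\beta_t^\top X_t)$, where $X_t\in\mathbb R^d$ is a known function of $H_t$, the vector $\beta_t$ is unknown, and $g_t$ is an unknown nondecreasing function.

The leading case of Assumption 1 is $\lambda_t=L/T$, which describes a bounded hazard of deviation observed on a grid of $T$ times. The assumption gives $\omega_T\le e^L$. Weighting by the true propensity scores is therefore root-$N$ consistent uniformly over $T$ and over all outcome regressions, the kind of uniformity emphasized by Robins and Ritov (1997). In Assumption 2 the links may be discontinuous, and the pairs $(g_t,\beta_t)$ at different times are unrelated.

Let $\mathcal P_T$ be the set of distributions that satisfy both assumptions. Throughout, $d$ and $L$ are fixed and $N$ is sufficiently large. Constants $c,C>0$ do not depend on $N$, $T$, the sequence $(\lambda_t)$ or the distribution. For a random variable $U$, we write $\|U\|_p=(E|U|^p)^{1/p}$.

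### 2.2 Outcome-free weighting estimators

An *outcome-free weighting estimator* has the form
$$\hat\psi=\frac1N\sum_{i=1}^N R_{Ti}\,w_i\,Y_i .$$
Here each $w_i$ is any real measurable function of the histories and adherence indicators of all $N$ subjects, and of independent random numbers. We compare the minimax risks
$$\mathcal R_{\rm free}(N,T)=\inf_{\hat\psi\ \text{outcome-free}}\ \sup_{\mathcal P_T}\|\hat\psi-\psi\|_2,\qquad \mathcal R(N,T)=\inf_{\text{all }\hat\psi}\ \sup_{\mathcal P_T}\|\hat\psi-\psi\|_2 .$$
Both are at least $cN^{-1/2}$, since the model contains the problem of estimating a Bernoulli mean.

## 3 Methodology

### 3.1 The sequential subclassification weights

Let $m=\lceil\log^2N\rceil$. At each time $t$, we treat the risk set $\{i:R_{t-1,i}=1\}$ as follows.

1. Assign its members to two folds by independent fair coins.
2. Arrange each fold in a list. The order may depend on the histories up to time $t$, the folds, and the time-$t$ decisions in the *other* fold.
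3. Cut each list into consecutive subclasses of size $m$, with fewer than $m$ subjects left over.
4. In a subclass where $n_1$ subjects adhere at time $t$, set $\xi_{ti}=R_{ti}\,m/n_1$, with $0/0=0$. For all other subjects, set $\xi_{ti}=R_{ti}$.

The weights and the estimator are
$$w_{ti}=\prod_{s\le t}\xi_{si},\qquad \hat\psi_S=\frac1N\sum_{i=1}^N w_{Ti}Y_i .$$
Let $V_t$ be the sum of $|q_{ti}-q_{tj}|$ over all pairs $\{i,j\}$ that are adjacent in one of the two lists at time $t$.

**Proposition 1.** *Under Assumption 1,*
$$\|\hat\psi_S-\psi\|_2\le \frac{C}{\sqrt N}+\frac{C\log^2N}{N}\sum_{t=1}^T\|V_t\|_4 .$$

If the ranking is known, sorting by it gives $V_t\le2\lambda_t$. Subclassification is then root-$N$ consistent at *every* horizon. If $d=2$, one can order any $N$ points so that each line separates $O(\sqrt N)$ adjacent pairs (Chazelle and Welzl, 1989). This gives $V_t\le C\lambda_t\sqrt N$, and a risk of at most $CN^{-1/2}\log^2N$ at every horizon. From now on, $d\ge3$.

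### 3.2 Choice of the ordering

A rough count suggests what to expect. About $N/T$ subjects deviate at each time, so the direction of $\beta_t$ can be learned to within $(T/N)^{1/2}$. For the true index to vary by only $N^{-1/2}$ within a subclass, the subclass needs thickness $N^{-1/2}$ along the fitted direction and width $T^{-1/2}$ in the other directions. This calls for $N^{1/2}T^{(d-1)/2}$ subclasses, which is possible only if $T^{d-1}\le N$.

In particular, the ordering should use the covariates as well as the fitted score. The following tool does this for an arbitrary configuration of points.

**Lemma 2.** *Let $n\ge2$, $\Lambda=C_d\,n^{1/2-1/d}\log n$ and $\kappa(k)=\min(2k,\Lambda\sqrt k)$, with $C_d$ large enough. Any collection of at most $n$ points in $\mathbb R^d$ can be listed so that a halfspace containing $k$ of them separates at most $\kappa(k)$ adjacent pairs.*

Take $n=\lceil\sqrt{NT}\rceil$. At time $t$, let $\mathcal S_t$ be the set of rankings of the risk set produced by scores $\beta^\top X_{ti}$, with ties broken by subject label. For each $r\in\mathcal S_t$, cut $r$ into consecutive *windows* of size $n$, the last possibly smaller. Reorder each window by Lemma 2, and join the windows into a list $\sigma_r$. An adjacent pair of $\sigma_r$ lying in two different windows is called a *junction*.

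For $r,s\in\mathcal S_t$ and a vector $u$ indexed by the risk set, define the linear functional
$$F_{rs}(u)=\sum_{W}\sum_{k=1}^{|W|-1}\kappa\{\min(k,|W|-k)\}\,(u_{W,k+1}-u_{W,k})+\sum_{\text{junctions}}(u_{+}-u_{-}).$$
Here $W$ ranges over the windows of $r$, and $u_{W,k}$ is the value at the $k$th lowest member of $W$ according to $s$. Likewise, $u_+$ and $u_-$ are the values at the higher and lower members of a junction according to $s$. When $s$ is the true ranking, $F_{rs}(q_t)$ bounds the variation of $q_t$ along $\sigma_r$. Unlike that variation, it can be estimated accurately.

To order one fold, let $D_i=2(1-R_{ti})$ for subjects in the other fold, and let $D_i=0$ otherwise. Choose
$$\hat r\in\arg\min_{r\in\mathcal S_t}\ \max_{s\in\mathcal S_t}F_{rs}(D),\tag{3.1}$$
and list the fold in the order $\sigma_{\hat r}$. This rule uses neither $L$ nor the $\lambda_t$.

We measure departure from Assumption 2 by
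$$\alpha=\sum_{t=1}^T\inf_{g,\beta}E\{R_{t-1}|q_t-g(\beta^\top X_t)|\},$$
where $g$ is nondecreasing with values in $[0,\lambda_t]$.

**Theorem 3.** *Suppose that Assumption 1 holds, $d\ge3$ and $T^{d-1}\le N$. With the ordering (3.1),*
$$\|\hat\psi_S-\psi\|_2\le\frac{C}{\sqrt N}\Big\{1+\Big(\frac{T^{d-1}}{N}\Big)^{1/(2d)}\log^4N\Big\}+C\alpha\log^2N .$$
*In particular, $\hat\psi_S$ is root-$N$ consistent uniformly over $\mathcal P_T$ whenever $T^{d-1}\le N/(\log N)^{8d}$.*

### 3.3 The limit of outcome-free weighting

The count in Section 3.2 concerns subclasses formed separately at each time. General weights can pool information across times, take negative values and correct biases of any order. Our central result shows that none of this moves the threshold.

**Theorem 4.** *Let $d\ge3$ and $\lambda_t=L/T$. Fix $a\in(1/(d-1),1]$ and*
$$0<\rho<\min\Big\{\frac1{10},\ \frac{(d-1)a-1}{2(d+2)}\Big\}.$$
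*There is $c=c(d,L,a,\rho)>0$ such that, for all large $N$ and all $T\ge N^a$,*
$$\mathcal R_{\rm free}(N,T)\ge cN^{-1/2+\rho}.$$
*This remains true if $X_1=\cdots=X_T$ is known to be uniform on $[0,1]^d$.*

For the biases from different times to add up, many of the $\beta_t$ must share a direction, and pooling could reveal that direction. The proof hides it among decoy directions whose low-order moments carry no information about it.

### 3.4 Application to augmented estimation

One might suspect that $\psi$ itself becomes hard to estimate beyond the threshold. It does not. Consider the augmented inverse probability weighted form (Robins et al., 1994)
$$\hat\psi_A=\frac1{N'}\sum_i\Big\{\hat b_{1i}+\sum_{t=1}^TR_{ti}\,\hat\omega^+_{ti}\,(\hat b_{t+1,i}-\hat b_{ti})\Big\},\qquad \hat b_{T+1,i}=Y_i,\tag{3.2}$$
where the sum is over $N'\ge N/2$ subjects, processed one at a time. Using the earlier subjects and their outcomes, we maintain two weight functions. The function $\hat\omega^+$ favors candidate weights that would make the estimate large, and $\hat\omega^-$ favors those that would make it small. We then take
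$$\hat b_{ti}=\operatorname{sign}(\hat\omega^+_{ti}-\hat\omega^-_{ti}),\qquad t\le T.\tag{3.3}$$
These working regressions do not estimate the $b_t$. Their role is to force all candidate weights, including the true ones, to give nearly the same answer. Section S5 gives the full construction.

**Theorem 5.** *For every $d\ge1$ and every $T$,* $\ \sup_{\mathcal P_T}\|\hat\psi_A-\psi\|_2\le CN^{-1/2}$.

Theorems 3–5 combine as follows.

**Corollary 6.** *Let $d\ge3$, $T=\lceil N^a\rceil$ and $\lambda_t=L/T$. Then $\mathcal R(N,T)\asymp N^{-1/2}$ for every $a\ge0$. If $a<1/(d-1)$, then $\mathcal R_{\rm free}(N,T)\asymp N^{-1/2}$, and subclassification attains this rate. If $a>1/(d-1)$, then $\mathcal R_{\rm free}(N,T)/\mathcal R(N,T)$ grows at least as fast as a positive power of $N$.*

### 3.5 Relation to other weighting schemes

For one decision time, isotonic calibration also uses only the ranks of a fitted score. The efficiency theorem of van der Laan et al. (2024) for the resulting augmented estimator assumes a convergence rate for the outcome regression. Wang and Shah (2024) allow an arbitrary outcome regression under a sparse logistic propensity score, and use the outcomes to remove bias. Their result is the closest precedent we know for Theorem 5.

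For several decision times, reweighting within covariate strata of the risk set appears in Malani (1995), and matching within risk sets in Li et al. (2001). Longitudinal covariate balancing weights were developed by Imai and Ratkovic (2015), Yiu and Su (2018), and Kallus and Santacatterina (2021). Theorem 4 applies to all such weights whenever they are tuned without the outcome. It does not contradict guarantees that rest on an outcome model. It shows that some additional restriction is necessary beyond the threshold.

In continuous time, Ryalen et al. (2019) prove consistency of weights from an additive hazard model. Rytgaard et al. (2022) obtain efficiency when both the treatment and the outcome components have bounded sectional variation. Theorem 5 gives a rate and not a limit distribution, but it needs no link function, no regularity in time and no restriction on the outcome regressions.

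The proofs borrow several ideas. Lemma 2 combines the reweighting of Chazelle and Welzl (1989), the sampling method of Clarkson and Shor (1989) and the vertex count of Seidel (1995). Its planar analogue is due to Har-Peled and Sharir (2011); see Sharir and Zaban (2013) for other higher-dimensional bounds. Theorem 4 uses random signed bumps, as in Robins et al. (2009), and moment matching, as in Lepski et al. (1999). Theorem 5 uses the multiplicative update of Cesa-Bianchi et al. (2007) and the chaining of experts of Cesa-Bianchi and Lugosi (1999). The choice (3.3) is in the spirit of defensive forecasting (Vovk et al., 2005).

## 4 Discussion

When the ranking of the propensity scores is known, subclassification extends to longitudinal studies of any length. When the ranking must be learned afresh at each time, it extends to about $N^{1/(d-1)}$ decision times, and no outcome-free weighting method has a larger exponent. For a longer study, a uniform root-$N$ guarantee requires further assumptions, such as stable coefficients or an outcome model, or an estimator that goes beyond outcome-free weighting.

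We have identified the exponent of the threshold, but not its logarithmic factors or the exact rate above it. We have not derived limit distributions. The constructions are meant to establish what is attainable, and we have not studied them numerically. Rule (3.1) searches over $N^{O(d)}$ rankings, and the estimator in Theorem 5 averages over a set whose size is exponential in $T$. Practical versions of both would be valuable.

---

# SUPPLEMENTARY MATERIAL

Notation introduced within a proof is local to that proof.

## S1 Proof of Proposition 1

*One subclass.* Let $Z_1,\dots,Z_m$ be independent indicators with $pr(Z_i=0)=q_i\le\lambda/(1+\lambda)$, where $\lambda\le L$. Put $\xi_i=mZ_i/\sum_jZ_j$ and $r=\lceil\log N\rceil$. We claim that
$$|E\xi_i-1|\le C(\max_jq_j-\min_jq_j)+\lambda/N,\tag{S1.1}$$
$$\operatorname{Var}\Big(\sum_ia_i\xi_i\Big)\le Cm\lambda\max_ia_i^2,\tag{S1.2}$$
$$E\xi_i^r\le(1+\lambda)^{2r+1}.\tag{S1.3}$$

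If $S$ is a sum of $l$ of the $Z_j$, then
$$E\prod_{j=1}^k\frac{l+j}{S+j}\le(1+\lambda)^k.\tag{S1.4}$$
Indeed, $S$ stochastically dominates $\mathrm{Bin}(l,p)$ with $p=1/(1+\lambda)$. For that law the left side equals $p^{-k}pr\{\mathrm{Bin}(l+k,p)\ge k\}$.

We have $E\xi_i-E\xi_j=(q_j-q_i)E\{m/(1+S)\}$, where $S$ sums the other $m-2$ indicators. The last expectation is bounded by (S1.4). The average of the $E\xi_i$ is $1-\prod_iq_i$, and $\prod_iq_i\le\lambda\{L/(1+L)\}^{m-1}\le\lambda/N$. This proves (S1.1).

Changing $Z_j$ changes $\sum_ia_i\xi_i$ by at most $2m\max_i|a_i|/(1+S)$, where $S$ sums the other $m-1$ indicators. The Efron–Stein inequality and (S1.4) with $k=2$ give (S1.2).

For (S1.3), let $S=\sum_{j\ne i}Z_j$ and $A=m-1-S$, so that $\xi_i\le1+A/(S+1)$. If $S\ge2r$ and $j\le 2r$, then $1+A/(S+1)\le\{1+A/(S+j)\}^2$. On this event $\xi_i^r$ is at most the product in (S1.4) with $l=m-1$ and $k=2r$. The event $S<2r$ contributes at most $m^{r}m^{2r}\lambda\{L/(1+L)\}^{m-2r-1}\le\lambda$. This proves (S1.3).

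*The weights.* Given the past, the folds and the other fold's decisions, the indicators in a subclass have the form above. Iterating (S1.3) gives $Ew_{ti}^r\le e^{(2r+1)L}$. Hence, for every $t$,
$$\|\max_iw_{ti}\|_4\le N^{1/r}e^{3L}\le C.\tag{S1.5}$$

*The error.* With $w_{0i}=1$, telescoping gives
$$N(\hat\psi_S-\psi)=\sum_i(b_{1i}-\psi)+\sum_{t,i}w_{ti}(b_{t+1,i}-b_{ti})+\sum_{t,i}w_{t-1,i}b_{ti}(\xi_{ti}-1).$$
The first sum has second moment at most $N$.

The terms of the second sum are uncorrelated, with second moments $E\{w_{ti}^2(b_{t+1,i}^2-b_{ti}^2)\}$. Since $\xi_{ti}\ge R_{ti}$, we have $E(w_{ti}^2b_{ti}^2)\ge(1-\lambda_t)E(w_{t-1,i}^2b_{ti}^2)$. For each $i$, the second moments therefore sum to at most $Ew_{Ti}^2+\sum_t\lambda_tEw_{t-1,i}^2\le C$.

In the third sum, let $\bar\xi_{ti}$ be the mean of $\xi_{ti}$ given the histories up to $t$, the coins up to $t$ and the other fold's decisions. For each of the two fold labels, the sums $\sum_{i\in\text{fold}}w_{t-1,i}b_{ti}(\xi_{ti}-\bar\xi_{ti})$ are martingale differences in $t$. By (S1.2) and (S1.5), their second moments are at most $CN\lambda_t$, and these total $CN$.

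Finally, (S1.1) and the bound $|\bar\xi_{ti}-1|\le\lambda_t$ for leftover subjects give
$$\Big|\sum_iw_{t-1,i}b_{ti}(\bar\xi_{ti}-1)\Big|\le Cm\,(V_t+\lambda_t)\max_iw_{t-1,i}.$$
Apply the Cauchy–Schwarz inequality and (S1.5), and sum over $t$. ∎

## S2 Proof of Lemma 2

*Step 1: a weighted count.* Let $h_1,\dots,h_p$ be halfspaces and let $a_1,\dots,a_p\ge2$. Let $\mathcal X$ be a set of points with distinct membership patterns in these halfspaces. We show that
$$\sum_{x\in\mathcal X}\ \prod_{l:\,x\in h_l}(1-1/a_l)\le C\Big(1+\sum_la_l\Big)^{d/2}.\tag{S2.1}$$

This is clear if $p<d$. Otherwise, perturb the boundaries, without changing memberships, so that they avoid $\mathcal X$ and are in general position. Each point then lies in its own cell of the arrangement. Every cell has a vertex, and every vertex belongs to $2^d$ cells. So the left side is at most $2^d\sum_v\prod_{l:\,v\in\operatorname{int}h_l}(1-1/a_l)$, where $v$ ranges over the vertices.

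Keep each $h_l$ independently with probability $1/a_l$. Let $Q$ be the polyhedron obtained by removing the interiors of the kept halfspaces. If $I(v)$ indexes the $d$ boundaries through $v$, the last sum equals
$$E\sum_{v\text{ vertex of }Q}\ \prod_{l\in I(v)}a_l .$$

Fix a generic linear function. At a vertex $v$ of $Q$, write it as a constant plus $\sum_{l\in I(v)}c_ly_l$, where $y_l\ge0$ are the slacks of the constraints. Let $I^+(v)$ and $I^-(v)$ index the positive and negative $c_l$. Then $v$ is the unique maximizer on $Q\cap\{y_l=0,\ l\in I^+(v)\}$, and the unique minimizer on $Q\cap\{y_l=0,\ l\in I^-(v)\}$. Hence either set determines $v$.

Moreover, $E\sum_I\prod_{l\in I}a_l^2\le(\sum_la_l)^k$, where $I$ ranges over the $k$-sets of kept indices. By the Cauchy–Schwarz inequality, the vertices with $|I^+(v)|=k$ contribute at most $(\sum_la_l)^{k/2}(\sum_la_l)^{(d-k)/2}$. Summing over $k$ proves (S2.1).

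*Step 2: a close pair.* Since $\Lambda$ increases with $n$, we may assume that there are exactly $n$ points. Write $|h|$ for the number of them in $h$. Let $\mathcal H$ contain one halfspace for each subset of size at least $n^{1-2/d}$ that a halfspace cuts off. Then $\log|\mathcal H|\le C\log n$. For a probability distribution $\mu$ on $\mathcal H$, put
$$d_\mu(x,x')=\sum_h\mu(h)\,|h|^{-1/2}\,1(h\text{ separates }x,x').$$
We claim that among any $j\ge2$ of the points, the smallest distance $\epsilon$ satisfies
$$\epsilon\le Cj^{-1/2-1/d}\log j.\tag{S2.2}$$

Suppose $\epsilon>0$, and put $\tau=3\log j/\epsilon$ and $z=\tau j^{-1/2-1/d}$. Independently for each $h$, draw a Poisson number of copies with mean $\tau\mu(h)|h|^{-1/2}$. Give each copy the value $a(h)=2+\tau|h|^{1/2}/j$. With probability at least $3/4$, the copies separate all pairs of the $j$ points. Summing over the copies,
$$E\sum\frac{|h|}{j\,a(h)}\le1,\qquad E\sum a(h)\le\frac{\tau^2}j+2\tau n^{1/d-1/2}\le j^{2/d}(z^2+2z).$$

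By Markov's inequality, some draw separates all pairs and has both sums within four times these bounds. For that draw, $1-1/a\ge e^{-2/a}$ and Jensen's inequality show that the left side of (S2.1) is at least $je^{-8}$. Hence $j\le C\{1+j^{2/d}(z^2+2z)\}^{d/2}$. For large $j$ this forces $z\ge c$, which is (S2.2). For bounded $j$, use $\epsilon\le1$.

*Step 3: the list.* Build a spanning tree one edge at a time. Let $c(h)$ count the current edges whose endpoints $h$ separates, and let $\Phi=\sum_{h\in\mathcal H}\exp\{c(h)|h|^{-1/2}\}$. When $j$ components remain, take one point from each. Join the pair given by (S2.2), with $\mu$ proportional to the terms of $\Phi$. Since $e^u\le1+2u$ on $[0,1]$, this multiplies $\Phi$ by at most $1+2\epsilon$. At the end, for each $h\in\mathcal H$,
$$c(h)|h|^{-1/2}\le\log|\mathcal H|+C\sum_{j\le n}j^{-1/2-1/d}\log j\le Cn^{1/2-1/d}\log n .$$

List the points in depth-first order. This at most doubles each $c(h)$. The bound $2k$ holds for every list, and it is at most $\Lambda\sqrt k$ when $k<n^{1-2/d}$. ∎

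## S3 Proof of Theorem 3

Fix $t$ and a fold. Let $q=(q_{ti})$ and $u=(g(\beta^\top X_{ti}))$ be indexed by the risk set, where $g$ is nondecreasing with values in $[0,\lambda_t]$. Let $s_0$ be the ranking given by $\beta$, and let $e_t=\sum_i|q_i-u_i|$. Write $V(\sigma,\cdot)$ for total variation along a list $\sigma$. We use three properties of $F_{rs}$.

**(a)** *For every $r$, $V(\sigma_r,u)\le F_{rs_0}(u)$.* On a window $W$, the vector $u$ is a constant plus $\sum_k(u_{W,k+1}-u_{W,k})$ times the indicator of the top $|W|-k$ members. Whenever a gap is positive, both that top set and its complement are cut off by halfspaces. Lemma 2 then bounds the variation of the indicator. The junction terms are exact.

**(b)** *The coefficients of $F_{rs}$ are at most $4$ in absolute value, and their squares sum to at most $C(N/n)\Lambda^2\log N$.* By concavity, $0\le\kappa(k)-\kappa(k-1)\le\min(2,\Lambda/\sqrt k)$. Each such increment occurs at most twice, up to sign, among the coefficients of a window. There are at most $2N/n$ windows, and fewer junctions.

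**(c)** *For every $s$, $F_{s_0s}(u)\le C\lambda_t\Lambda\sqrt n$.* The coefficients of a window sum to zero, and their absolute values sum to at most $2\Lambda\sqrt n$. The window therefore contributes at most $\Lambda\sqrt n$ times the range of $u$ on it. For the windows of $s_0$, these ranges sum to at most $\lambda_t$. The junctions contribute at most $2\lambda_t$.

Let $E_t=\max_{r,s}|F_{rs}(D-q)|$. By (a), (b), the definition (3.1), and (c),
$$\begin{aligned}V(\sigma_{\hat r},q)&\le F_{\hat rs_0}(u)+2e_t\le F_{\hat rs_0}(D)+E_t+6e_t\\&\le\max_sF_{s_0s}(D)+E_t+6e_t\le C\lambda_t\Lambda\sqrt n+2E_t+10e_t .\end{aligned}$$
Restricting the list to a fold cannot increase the variation.

Given the histories up to $t$, the $D_i$ are independent and lie in $[0,2]$. They have means $q_i$ and variances at most $2\lambda_t$. A ranking is determined by the signs of fewer than $N^2$ linear forms in $\beta$, so $\log|\mathcal S_t|\le C\log N$. Bernstein's inequality, a union bound and (b) give
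$$\|E_t\|_4\le C\{\Lambda\sqrt{\lambda_tN/n}+1\}\log N .$$
Unconditionally, $e_t$ is a sum of $N$ independent variables in $[0,\lambda_t]$, so $\|e_t\|_4\le C(Ee_t+\lambda_t)$.

Take the infimum over $(g,\beta)$ and sum over $t$. Using $\sum_t\sqrt{\lambda_t}\le\sqrt{LT}$ and $NT\le n^2$, we obtain
$$\sum_t\|V_t\|_4\le C\{n^{1-1/d}\log^2N+T\log N+N\alpha\}.$$
Since $N\ge T^{d-1}$ and $d\ge3$, we have $n^{1-1/d}\ge T^{(d-1)/2}\ge T$. Also $n^{1-1/d}\le C\sqrt N\,(T^{d-1}/N)^{1/(2d)}$. Proposition 1 completes the proof. ∎

## S4 Proof of Theorem 4

Constants in this section may also depend on $a$ and $\rho$. Choose $\gamma\in(0,1)$ with
$$(d+2)\rho+d\gamma<\{(d-1)a-1\}/2,\tag{S4.1}$$
and an even integer $J\ge3/\gamma$. Put
$$M=\lceil N^{1/2-\rho}\rceil,\qquad\delta=N^{(a-1)/2-\gamma},\qquad\ell=L/(4T).$$

### Step 1: the prior

Let $X$ be uniform on $[0,1]^d$, and let $X_t=X$ for all $t$. Write $x=(x_1,\tilde x)$. For a slope $v\in[-\delta,\delta]^{d-1}$, let $z_v(x)=x_1+v^\top\tilde x$. For large $N$ this lies in $[-1/2,3/2]$.

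Let $\varphi$ be a nonzero multiple of the $d$th derivative of a smooth bump supported in $(0,1)$, with $|\varphi|\le1$. For signs $\varepsilon=(\varepsilon_0,\dots,\varepsilon_{M-1})$, define the $1$-periodic function
$$h_\varepsilon(z)=\sum_{j\in\mathbb Z}\varepsilon_{j\bmod M}\,\varphi(Mz-j).$$
Let $\theta=1/(8M\sup|\varphi'|)$, so that $|\theta h_\varepsilon'|\le1/8$. Let $u(z)=(2z+3)/8$, which lies in $[1/4,3/4]$.

An *epoch* consists of two consecutive times. It has a slope $v'$ and a perturbation $p\in\{0,\theta h_\varepsilon\}$. With $z=z_{v'}(X)$, its two deviation probabilities are
$$\ell u(z)\qquad\text{and}\qquad\frac{\ell\{1-u(z)-p(z)\}}{1-\ell u(z)}.$$
For large $N$, the first is increasing in $z$ and the second is decreasing in $z$. Both have odds at most $L/T$. So Assumptions 1 and 2 hold, with coefficients $\pm(1,v')$. A subject entering the epoch deviates at its first time with probability $\ell u$, deviates at its second time with probability $\ell(1-u-p)$, and continues with probability $1-\ell+\ell p$.

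A *cycle* consists of $J^{d-1}$ consecutive epochs, indexed by $k\in\mathbb Z_J^{d-1}$. We use $Q=\lfloor T/(2J^{d-1})\rfloor$ cycles, and set $q_t=0$ at the remaining times. Draw the following independently and uniformly:

- a slope $v$ from $\mathcal V=(M^{-1}\mathbb Z)^{d-1}\cap[-\delta,\delta]^{d-1}$, where $|\mathcal V|\ge(\delta M)^{d-1}$;
- the signs $\varepsilon$;
- shifts $s=(s_1,\dots,s_Q)$ in $\mathbb Z_J^{d-1}$, one for each cycle.

Write $v=\delta\cos\vartheta$ coordinatewise. Epoch $k$ of cycle $l$ has slope $\delta\cos\{\vartheta+2\pi(k+s_l)/J\}$. The epoch $k=-s_l$ has slope $v$ and receives $p=\theta h_\varepsilon$. All other epochs receive $p=0$.

Put $h(x)=h_\varepsilon\{z_v(x)\}$. The probability of full adherence is
$$e(x)=e_0\Big\{1+\frac{\ell\theta h(x)}{1-\ell}\Big\}^Q,\qquad e_0=(1-\ell)^{QJ^{d-1}}.$$
Here $Q\ell\asymp1$ and $e(x)\ge c$. Let $O_i$ consist of $X_i$ and the time of deviation, if any, and let $O=(O_1,\dots,O_N)$. The weights are functions of $O$ and of independent random numbers, which we suppress.

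### Step 2: reduction to a posterior mean

Let $\hat\psi$ be outcome-free, with maximal risk $\mathcal E<\infty$. Expectations now include the prior.

First take $Y$ to be an independent random sign. Then $\psi=0$, and
$$N^{-2}\sum_iE(R_{Ti}w_i^2)\le\mathcal E^2.\tag{S4.2}$$
Since the weights do not depend on the outcomes, (S4.2) holds for any choice of $Y$.

Now take $Y=y(X)$, with $y=e_0h/(2e)$. Then $|y|\le1$ and $\psi=\int y$. Pairing $\varepsilon$ with $-\varepsilon$ gives $E\psi\le-c\theta\int\varphi^2$.

Let $w_i(x,O_{-i})$ be the weight that subject $i$ receives if it adheres and has covariate $x$. Integrating over $O_i$, and then conditioning on $O_{-i}$,
$$E(R_{Ti}w_iY_i)=\frac{e_0}2E\int w_i(x,O_{-i})\,E\{h(x)\mid O_{-i}\}\,dx .$$
Define $\Gamma^2=E\int[E\{h(x)\mid O\}]^2dx$. Conditioning on $O_{-i}$ in place of $O$ can only reduce this quantity. By the Cauchy–Schwarz inequality, $e(x)\ge c$ and (S4.2), we get $|E\hat\psi|\le C\mathcal E\sqrt N\,\Gamma$. Since $|E\hat\psi-E\psi|\le\mathcal E$,
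$$c\theta\le\mathcal E\,(1+C\sqrt N\,\Gamma).$$
As $\theta\asymp N^{-1/2+\rho}$, it suffices to prove that
$$N\Gamma^2\le C.\tag{S4.3}$$

### Step 3: different slopes are almost orthogonal

For real numbers $a_{vj}$, let $f_v(z)=\sum_{j\in\mathbb Z}a_{v,j\bmod M}\,\varphi(Mz-j)$. We claim that
$$\int\Big[\sum_{v\in\mathcal V}f_v\{z_v(x)\}\Big]^2dx\le\frac CM\sum_{v}\sum_{j=0}^{M-1}a_{vj}^2.\tag{S4.4}$$

The Fourier coefficients of $f_v$ are $\hat f_v(k)=M^{-1}\hat\varphi(k/M)A_v(k)$, where $A_v(k)=\sum_{j=0}^{M-1}a_{vj}e^{-2\pi ijk/M}$. In particular, $\hat f_v(0)=0$. Parseval's identity in $x_1$ turns the left side of (S4.4) into
$$\sum_{k\ne0}\int_{[0,1]^{d-1}}\Big|\sum_v\hat f_v(k)e^{2\pi ikv^\top\tilde x}\Big|^2d\tilde x\le\sum_{k\ne0}\Big(1+\frac M{|k|}\Big)^{d-1}\sum_v|\hat f_v(k)|^2 .$$
For the inequality, note that the integrand has period $M/|k|$ in each coordinate. Enlarge $[0,1]$ to a whole number of periods, on which the exponentials are orthogonal.

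The function $\hat\varphi$ decays rapidly and vanishes to order $d$ at zero. Hence $(1+1/|\zeta|)^{d-1}|\hat\varphi(\zeta)|^2\le C/(1+\zeta^2)$. Sum first within each residue class of $k$ modulo $M$, and then use $\sum_{k=0}^{M-1}|A_v(k)|^2=M\sum_ja_{vj}^2$. This proves (S4.4).

Let $\Pi(\cdot\mid O)$ be the posterior distribution of the slope. Apply (S4.4) with $a_{vj}=\Pi(v\mid O)E(\varepsilon_j\mid v,O)$. By Jensen's inequality, with $v$ again denoting the true slope,
$$\Gamma^2\le\frac CM\sum_{j=0}^{M-1}E\big\{\Pi(v\mid O)\,\bar\varepsilon_j^{\,2}\big\},\qquad\bar\varepsilon_j=E(\varepsilon_j\mid v,s,O).\tag{S4.5}$$

### Step 4: the signs are hard to learn

Fix $(v,s)$. Let $P^0_{v,s}$ be the law obtained by setting all perturbations to zero, with expectation $E^0$. The likelihood ratio of one observation against this law is a power, of degree at most $Q$, of $1+\ell\theta h/(1-\ell)$. It may have one further factor $1-\theta h/(1-u)$. It therefore has the form $1+D_\varepsilon$, where
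$$D_\varepsilon=\theta h(X)S+O(\theta^2),\qquad E^0D_\varepsilon=0,\qquad|S|\le C,\tag{S4.6}$$
and $S$ does not depend on $\varepsilon$.

Each observation involves only the sign indexed by $\lfloor Mz_v(X)\rfloor\bmod M$, and this index is uniform. The likelihood thus factorizes over the signs. Hence $\bar\varepsilon_j=\tanh(U_j/2)$, where $U_j$ is the log likelihood ratio of $\varepsilon_j=1$ against $\varepsilon_j=-1$.

Given $\varepsilon$, the variable $U_j$ is a sum of $N$ independent terms bounded by $C\theta$. Each has second moment at most $C\theta^2/M$. Its mean is, up to sign, a Kullback–Leibler divergence, and is also at most $C\theta^2/M$ in absolute value. Since $N\theta^2/M\to0$ and $N/M\ge\log N$, Bernstein's inequality gives
$$pr\{\bar\varepsilon_j^{\,2}>C\theta^2(N/M)\log N\}\le1/N .$$
Substituting in (S4.5),
$$N\Gamma^2\le C+CN^2M^{-3}(\log N)\,E\,\Pi(v\mid O).\tag{S4.7}$$

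Next let $\bar L$ be the likelihood ratio of $O$ against $P^0_{v,s}$, averaged over $\varepsilon$. Fix an integer $r\ge1+1/\gamma$. For sign vectors $\varepsilon^1,\dots,\varepsilon^r$, (S4.6) gives
$$E^0\prod_{k=1}^r(1+D_{\varepsilon^k})=1+\theta^2\sum_j\nu_j\sum_{k<k'}\varepsilon_j^k\varepsilon_j^{k'}+O(\theta^3),\qquad0\le\nu_j\le C/M .$$
Raise this to the power $N$, use $1+x\le e^x$, and average over independent sign vectors. The terms for different $j$ are independent, bounded and centered. By Hoeffding's lemma,
$$E^0\bar L^r\le\exp(CN^2\theta^4/M+CN\theta^3)\le C,$$
because $\rho<1/10$. Split according to whether $\bar L\le N^\gamma$, and then average over $s$. For every event $A$, we obtain
$$pr(O\in A\mid v)\le N^\gamma P_v^0(A)+C/N,\tag{S4.8}$$
where $P_v^0$ is the average of $P_{v,s}^0$ over $s$.

### Step 5: the slope is hard to learn

We show that any two of the laws $P^0_v$ are within total variation distance $CN^{-2}$.

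Without perturbations, a subject entering an epoch deviates in it with probability $\ell$, whatever its covariates. So the covariates and the epochs of deviation have a law that is free of $(v,s)$. Condition on them. What remains is a label $\zeta_i\in\{0,1\}$ for each deviating subject, equal to one if the deviation occurred at the first time of its epoch. Under $P_v^0$, different cycles are conditionally independent.

Consider a cycle $l$ with $n_l$ deviations. Take as reference the law under which the labels are independent with means $u_i=u\{z_0(X_i)\}$. Given $s_l$, the likelihood ratio is
$$\prod_i(1+\chi_it_i),\qquad\chi_i=\frac{\zeta_i-u_i}{u_i(1-u_i)},\qquad t_i=\frac\delta4\,\tilde X_i^\top\cos\{\vartheta+2\pi(k_i+s_l)/J\},$$
where $k_i$ is the epoch of subject $i$. Expand this product over subsets $I$ of the $n_l$ subjects.

If $|I|<J$, then $\prod_{i\in I}t_i$ is a trigonometric polynomial of degree less than $J$ in each coordinate of $\vartheta+2\pi s_l/J$. Averaging over $s_l$ leaves only its constant term, which does not depend on $v$.

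Under the reference law, the products $\prod_{i\in I}\chi_i$ are orthogonal, with $E\chi_i^2\le16/3$. Also $|t_i|\le d\delta$. The terms with $|I|\ge J$ therefore have total squared norm at most $\sum_{k\ge J}(Cn_l\delta^2)^k$. So the label laws for two slopes are within total variation distance $C(n_l\delta^2)^{J/2}$. When $n_l\delta^2$ is not small, this bound holds trivially.

Each $n_l$ is binomial with mean at most $CN/T\le CN^{1-a}$, and $\sum_ln_l\le N$. Using $En_l^{J/2}\le C\,En_l\,(1+En_l)^{J/2}$ and summing over cycles, the total variation distance is at most
$$CN(N^{1-a}\delta^2)^{J/2}=CN^{1-\gamma J}\le CN^{-2}.$$

### Step 6: conclusion

Let $\hat v$ be a posterior mode. By (S4.8) and Step 5,
$$E\,\Pi(v\mid O)\le pr(\hat v=v)\le\frac{N^\gamma}{|\mathcal V|}\sum_{v'\in\mathcal V}P^0_{v'}(\hat v=v')+\frac CN\le\frac{N^\gamma}{(\delta M)^{d-1}}+\frac CN .$$
Substituting in (S4.7),
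$$N\Gamma^2\le C+C\big[N^{(d+2)\rho+d\gamma-\{(d-1)a-1\}/2}+N^{3\rho-1/2}\big]\log N .$$
This is bounded, by (S4.1) and $\rho<1/10$. Thus (S4.3) holds, and the theorem follows. ∎

## S5 Proof of Theorem 5

Halfspaces may be open or closed, and include $\emptyset$ and $\mathbb R^d$. For functions $\omega'_t$ and $\hat b_t$ of $H_t$, with $|\hat b_t|\le1$ and $\hat b_{T+1}=Y$, write
$$B(\omega')=\sum_{t=1}^TR_t\,\omega'_t\,(\hat b_{t+1}-\hat b_t).$$
This is linear in $\omega'$. Let $c_t=\prod_{s\le t}(1+\lambda_s)\le e^L$. For a sequence of halfspaces $\mathbf h=(h_1,\dots,h_T)$, define
$$\omega_t^{\mathbf h}=c_t\prod_{s\le t}1(X_s\in h_s).$$
The sequence $R_t\omega_t^{\mathbf h}$ increases until it drops to zero, and then stays there. Summation by parts therefore gives $|B(\omega^{\mathbf h})|\le2e^L$. The same bound holds for the true weights $\omega$.

### Step 1: the estimator

Set aside $2^K$ pilot subjects, where $N/4<2^K\le N/2$, and let $N'=N-2^K$. For $1\le k\le K$, let $\mathcal N_{tk}$ contain one halfspace for each pattern of $R_{t-1,i}1(X_{ti}\in h)$ on the first $2^k$ pilot subjects. Let $\mathbb R^d$ represent its own pattern, and put $\mathcal N_{t0}=\{\mathbb R^d\}$. Write $h^{(k)}$ for the representative of $h$, with $h^{(0)}=\mathbb R^d$.

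Sauer's lemma gives $\log|\mathcal N_{tk}|\le Ck$. For a class of sets of bounded VC dimension, the largest difference between true and empirical probabilities in a sample of size $n$ has $L_2$ norm at most $Cn^{-1/2}$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). Applied to symmetric differences of halfspaces, this gives, for a new subject,
$$\Big\|\sup_h\,pr(R_{t-1}=1,\ X_t\in h\triangle h^{(k)}\mid\text{pilot})\Big\|_2\le C2^{-k/2}.\tag{S5.1}$$

An *expert of level $k$* is a pair $e=(\mathbf h,\mathbf h')$ with $(h_t,h'_t)\in\mathcal N_{tk}\times\mathcal N_{t,k-1}$ for all $t$. Put $\omega^e=\omega^{\mathbf h}-\omega^{\mathbf h'}$. Under the prior $\mu_k$, the pairs $(h_t,h_t')$ are independent. Each equals $(\mathbb R^d,\mathbb R^d)$ with probability $1/(1+\lambda_t)$, and is otherwise drawn uniformly. Let $\eta_k=2^{k/4}N^{-1/2}/(8e^L)$.

Process the remaining subjects $i=1,\dots,N'$ in order. Let $B_j$ denote $B$ evaluated at subject $j$, with the working regressions used for that subject. Define
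$$\mu^\pm_{ki}(e)\propto\mu_k(e)\prod_{j<i}\{1\pm\eta_kB_j(\omega^e)\},\qquad\hat\omega^\pm_{ti}=c_t+\sum_{k=1}^K\sum_e\mu_{ki}^\pm(e)\,\omega^e_{ti}.$$
All factors are positive, since $|\eta_kB_j(\omega^e)|\le1/2$. Define $\hat b_{ti}$ by (3.3) and $\hat\psi_A$ by (3.2).

For real $x$ and $|y|\le1$, we have $x\{y-\operatorname{sign}(x)\}\le0$. Applying this at each $t$ shows that, for every subject,
$$B_i(\hat\omega^+_i)\le B_i(\hat\omega^-_i).\tag{S5.2}$$

### Step 2: the true weights as a mixture

For $u\in[0,1]$, let $h_{tu}$ be the set of $x$ at which the odds of $g_t(\beta_t^\top x)$ exceed $\lambda_tu$. This is a halfspace, since $g_t$ is monotone. Draw $\mathbf h$ with independent coordinates: $h_t=\mathbb R^d$ with probability $1/(1+\lambda_t)$, and otherwise $h_t=h_{tu}$ with $u$ uniform. Write $E_{\mathbf h}$ for the average over this draw alone. Then
$$E_{\mathbf h}\,\omega_t^{\mathbf h}=\prod_{s\le t}\Big(1+\frac{q_s}{1-q_s}\Big)=\omega_t .$$

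Let $e_k=(\mathbf h^{(k)},\mathbf h^{(k-1)})$. By convexity, the Kullback–Leibler divergence of the law of $e_k$ from $\mu_k$ is at most
$$\sum_t\lambda_t\log(|\mathcal N_{tk}||\mathcal N_{t,k-1}|)\le Ck.\tag{S5.3}$$
This bound does not involve $T$. By telescoping, $\tilde\omega=E_{\mathbf h}\,\omega^{\mathbf h^{(K)}}$ satisfies $\tilde\omega_t=c_t+\sum_kE_{\mathbf h}\,\omega_t^{e_k}$.

Put
$$G_{ki}=\sum_t\lambda_tR_{t-1,i}\int_0^11(X_{ti}\in h_{tu}\triangle h_{tu}^{(k)})\,du\ \in[0,L].$$
This bounds the probability, over $\mathbf h$, that $B_i(\omega^{\mathbf h})\ne B_i(\omega^{\mathbf h^{(k)}})$. Hence
$$E_{\mathbf h}B_i(\omega^{e_k})^2\le C(G_{ki}+G_{k-1,i}),\qquad|B_i(\tilde\omega)-B_i(\omega)|\le CG_{Ki}.\tag{S5.4}$$
Given the pilot, the $G_{ki}$ are independent over $i$. By (S5.1) and $2^k\le N$,
$$\Big\|\sum_iG_{ki}\Big\|_2\le CN2^{-k/2}.\tag{S5.5}$$

### Step 3: comparison with the true weights

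For either sign, let $\Phi_k^\pm=\log\sum_e\mu_k(e)\prod_i\{1\pm\eta_kB_i(\omega^e)\}$. Telescoping and $\log(1+x)\le x$ give
$$\Phi_k^\pm\le\pm\eta_k\sum_i\sum_e\mu_{ki}^\pm(e)B_i(\omega^e).$$
For a lower bound, change measure to the law of $e_k$ and apply Jensen's inequality. Using (S5.3) and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\Phi_k^\pm\ge\pm\eta_k\sum_iE_{\mathbf h}B_i(\omega^{e_k})-\eta_k^2\sum_iE_{\mathbf h}B_i(\omega^{e_k})^2-Ck .$$
Divide by $\eta_k$, sum over $k$, and use (S5.4). This gives
$$\sum_iB_i(\hat\omega_i^-)-\Xi\le\sum_iB_i(\tilde\omega)\le\sum_iB_i(\hat\omega_i^+)+\Xi,$$
where
$$\Xi=C\sum_{k=1}^K\Big\{\frac k{\eta_k}+\eta_k\sum_i(G_{ki}+G_{k-1,i})\Big\}.$$
By (S5.5), $\|\Xi\|_2\le C\sqrt N\sum_k(k+1)2^{-k/4}\le C\sqrt N$.

By (S5.2), we may replace $\hat\omega^-_i$ by $\hat\omega_i^+$ in the lower bound. Combining this with (S5.4), and with (S5.5) at $k=K$, we obtain
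$$\Big\|\sum_i\{B_i(\hat\omega^+_i)-B_i(\omega)\}\Big\|_2\le C\sqrt N.\tag{S5.6}$$

Finally, summation by parts with $\omega_0=1$ gives
$$\hat b_{1i}+B_i(\omega)=R_{Ti}\omega_{Ti}Y_i+\sum_t(R_{t-1,i}\omega_{t-1,i}-R_{ti}\omega_{ti})\,\hat b_{ti}.$$
Given the pilot and the earlier subjects, $\hat b_{ti}$ is a fixed function of $H_{ti}$. Also $E(R_t\omega_t\mid H_t,R_{t-1})=R_{t-1}\omega_{t-1}$. So the variables $\hat b_{1i}+B_i(\omega)-\psi$ are bounded martingale differences in $i$, and their sum has $L_2$ norm at most $C\sqrt N$. Adding (S5.6) and dividing by $N'\ge N/2$ proves the theorem. ∎
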